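\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S-\arabic{lemma}}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\pto}{\stackrel{P}{\longrightarrow}}
\newcommand{\bff}{\mathbf f}
\newcommand{\UU}{\mathbb U}
\newcommand{\DD}{\mathbb D}

\begin{document}

\title{\bf What the Discretized Fundamental Martingale Likelihood Estimates: Increasing Domain Infill Asymptotics under Mean Reversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood inference for stochastic differential equations ($SDE$s) driven by fractional Brownian motion usually passes through the fundamental martingale, which in practice must be computed by quadrature from $n$ observations on $[0,T]$. We determine what the resulting likelihood estimates as $T\to\infty$ and $n/T\to\infty$, for nonlinear mean-reverting drifts, every Hurst parameter $H_0\in(0,1)$ and a general class of quadrature rules. The maximum likelihood estimator of the drift parameter is in general inconsistent even if $H_0$ is known, and we find its limit. We give a necessary and sufficient condition on a plug-in estimator of $H$ for consistency to hold. When both parameters are estimated as proposed by Maitra and Bhattacharya, and $n=T^{p+o(1)}$ with $p>1$, the drift estimator and the Bayesian posterior are consistent if and only if $p=2$. Restoring an omitted Jacobian gives consistency for all sampling schemes in this framework, so that estimating $H$ is then better than knowing it. We also establish asymptotic normality of the estimator of $H$, about a centre with a logarithmic bias.
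\end{abstract}

\section{Introduction}
\label{sec:intro}

Fractional $SDE$s, that is, $SDE$s driven by fractional Brownian motion, model data whose increments are dependent over long ranges or are rougher than those of a diffusion. Their likelihood theory rests on an integral transform, depending on the Hurst parameter $H$, which turns the noise into a Gaussian martingale; see \citet{NVV} and \citet{KLR}.

\citet{MB} proposed to use this transform when $H$ is unknown. For each trial value of $H$ they transform the data, treat the increments over $n$ subintervals of $[0,T]$ as independent normal variables, and maximize over $H$ and the drift parameter $\beta$. They let $T\to\infty$ with either $n/T\to\infty$ or $n/T^2\to\infty$. The transform is exact in their theory and is computed from the sample in their applications.

We ask what this likelihood, as it is actually computed, estimates when the drift is mean reverting, and how many observations it needs. One would expect the answer to be a lower bound on $n$. In fact too many observations are as harmful as too few. For the fractional Ornstein--Uhlenbeck process, with $n=T^{p+o(1)}$ and a large enough parameter interval, the joint maximum likelihood estimator ($MLE$) satisfies
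\[
\hat\beta\pto\frac{\beta_0}{p-1}.
\]
Knowing the Hurst parameter does not remove the difficulty. With the true value $H_0$ and the Gr\"unwald--Letnikov weights,
\[
\hat\beta(H_0)\pto\frac{\beta_0}{\pi}\int_{\mathbb R}\left|\frac{\sin x}{x}\right|^{2H_0+1}dx,
\]
however fine the grid. This equals $\beta_0$ only if $H_0=1/2$.

Both limits follow from one expansion, which we prove for nonlinear drifts. The partial sums of the transformed noise do converge to Brownian motion, but their quadratic variation on the grid grows at a rate $\rho$ which need not be $1$. The sum that should approximate the It\^o integral in the likelihood then acquires a term proportional to $\rho-1$. Quadrature changes $\rho$ by a constant factor, and so does an error of order $1/\log(n/T)$ in $H$. Maximizing over $H$ makes $\rho$ close to $\log T/\log(n/T)$.

The paper is arranged as follows. Section \ref{sec:model} describes the model, Section \ref{sec:existing} discusses earlier work, and Section \ref{sec:lik} defines the likelihood. Section \ref{sec:plug} treats the $MLE$ of $\beta$ with $H$ plugged in, and Section \ref{sec:joint} the joint $MLE$. Asymptotic normality of the $MLE$ of $H$ is the subject of Section \ref{sec:normal}, and the posterior that of Section \ref{sec:bayes}. Section \ref{sec:summary} concludes. All proofs are in the supplement, whose sections carry the prefix ``S-''.

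\section{Overview of the fractional $SDE$}
\label{sec:model}

Let $W$ be a two-sided standard fractional Brownian motion with parameter $H_0\in(0,1)$, and let $\mathcal F_t=\sigma(W_u-W_s:s,u\le t)$. The data are the values at $t_i=i\Delta$, $i=0,\ldots,n$, where $\Delta=T/n$, of the solution of
\begin{equation}
dX_t=\beta_0\,b(X_t)\,dt+dW_t,\qquad X_0=x_0\in\mathbb R.
\label{eq:sde}
\end{equation}
All limits are taken as $T\to\infty$ and $\Delta\to0$. We write $L=\log(n/T)$. We consider two kinds of drift.
\begin{itemize}
\item[(MR)] \emph{Mean reversion:} $\beta_0>0$, $b'$ is Lipschitz, and $-K\le b'\le-1/K$ for some $K\ge1$.
\item[(CD)] \emph{Constant drift:} $b\equiv1$.
\end{itemize}
Our main interest is (MR). Case (CD) is the additive noise form of condition (E1) of \citet{MB}.

Under (MR) the equation has a stationary solution $(\bar X_t)_{t\in\mathbb R}$ with moments of all orders. It is an $(\mathcal F_t)$-adapted, shift-equivariant functional of the increments of $W$, hence ergodic, and $|X_t-\bar X_t|\le e^{-\beta_0t/K}|x_0-\bar X_0|$; see \citet{GKN}. Let $F$ be the spectral measure of $b(\bar X)$, and put
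\begin{equation}
G=-E\,b'(\bar X_0),\qquad
I=\frac{\int_{\mathbb R}|\lambda|^{2H_0-1}F(d\lambda)}{\Gamma(2H_0+1)\sin\pi H_0},\qquad
D=\frac{G}{2I}.
\label{eq:D}
\end{equation}
Lemma \ref{lem:local} shows that $0<I<\infty$, so that $0<D<\infty$. In the Ornstein--Uhlenbeck case $b(x)=-x$, the measure $F$ has density $(2\pi)^{-1}\Gamma(2H_0+1)\sin(\pi H_0)|\lambda|^{1-2H_0}/(\beta_0^2+\lambda^2)$ \citep{CKM}. Then $I=1/(2\beta_0)$ and $D=\beta_0$.

\section{Discussion of existing work}
\label{sec:existing}

For a continuous record and known $H$, the $MLE$ of $\beta$ was studied by \citet{KL} for linear drift and by \citet{TV} for nonlinear drift. The latter also consider a Riemann sum version with unit time step. \citet{MRSS} obtain consistent discretized estimators for drifts bounded away from zero, which excludes mean reversion. Estimators based on moments or on the invariant law avoid the transform altogether; see \citet{BI}, \citet{PTV} and the survey of \citet{ABP}.

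The arguments of \citet{MB} identify $\beta$ through the limiting behaviour of weighted time averages of the drift. Under (MR) the drift averages to zero, and the information about $\beta$ lies in its fluctuations. Those authors leave the asymptotic distribution of the estimator of $H$ open.

A misspecified memory parameter has mostly been studied for a deterministic mean, from \citet{Ad} to \citet{AM}. There the estimator stays unbiased and the effect described here does not occur. Closer to our subject, \citet{DFM} show that the Brownian drift $MLE$, rewritten by means of rough paths, is stable under fractional noise with $H\to1/2$. Their observations are continuous and their horizon is fixed.

We borrow two ideas. That a gap between marginal and long-run variance biases a least squares estimator is familiar from unit root regression \citep{Ph}. Our main estimate uses controlled paths and the sewing argument of \citet{Gu}. The work lies in showing that the computed transform preserves the controlled structure for every $H_0$, uniformly in the horizon, the mesh and nearby trial values of $H$. We know of no earlier determination of the limits below.

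\section{The computable likelihood and its Jacobian}
\label{sec:lik}

Write $\alpha=\frac12-H$ and $\alpha_0=\frac12-H_0$, and let
\[
k_H=2H\Gamma(1+\alpha)\Gamma(1-\alpha),\qquad
\lambda_H=\frac{2H\Gamma(2+2\alpha)\Gamma(1-\alpha)}{\Gamma(1+\alpha)}.
\]
For $H=H_0$, the process $k_H^{-1}\int_0^ts^\alpha(t-s)^\alpha dW_s$ is the fundamental martingale. Its increment over $[t_{i-1},t_i]$ has variance $\upsilon_i^2=\lambda_H^{-1}(t_i^{2-2H}-t_{i-1}^{2-2H})$.

A quadrature rule replaces $s^\alpha$ on the $j$th cell by $\Delta^\alpha a_j(\alpha)$. We assume the following.
\begin{itemize}
\item[(Q)] The functions $a_j$, $j\ge1$, are holomorphic on $\UU=\{|\Re\alpha|<\frac12,\ |\Im\alpha|<\frac12\}$ and positive for real $\alpha$. Locally uniformly on $\UU$,
\[
a_j=j^\alpha\{1+O(j^{-1})\},\qquad a_{j+1}-a_j=j^{\alpha-1}\{\alpha+O(j^{-1})\}.
\]
\end{itemize}
Examples are the midpoint rule $a_j=(j-\frac12)^\alpha$, the endpoint rule $a_j=j^\alpha$, the cell averages $a_j=\int_{j-1}^js^\alpha ds$, and the Gr\"unwald--Letnikov rule $a_j=\Gamma(j+\alpha)/\Gamma(j)$. We set $a_j=0$ for $j\le0$ and $\psi_k=a_{k+1}-a_k$.

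The computed transform of the data is
\[
Z_i=k_H^{-1}\Delta^{2\alpha}\sum_{j=1}^ia_j\,a_{i+1-j}\,(X_{t_j}-X_{t_{j-1}}).
\]
Let $Z_i^b$ be the same sum with $\Delta\,b(X_{t_{j-1}})$ in place of $X_{t_j}-X_{t_{j-1}}$. Normalize the increments as
\[
z_i=\sqrt\Delta\,\frac{Z_i-Z_{i-1}}{\upsilon_i},\qquad Q_i=\frac{Z^b_i-Z^b_{i-1}}{\sqrt\Delta\,\upsilon_i}.
\]
Treating the increments of $Z-\beta Z^b$ as independent $N(0,\upsilon_i^2)$ variables gives the computable form $\mathcal L$ of the likelihood of \citet{MB}:
\begin{equation}
-2\log\mathcal L(\beta,H)=\sum_{i=1}^n\log(2\pi\upsilon_i^2)+\frac1\Delta\sum_{i=1}^n(z_i-\beta\Delta Q_i)^2.
\label{eq:lik}
\end{equation}
For given $H$, its maximizer over $\beta\in\mathbb R$ is
\[
\hat\beta(H)=\frac{\sum_{i=1}^nQ_iz_i}{\Delta\sum_{i=1}^nQ_i^2}.
\]
This is also the natural discretization of the continuous-record $MLE$.

The function $\mathcal L$ is not a density of the data. The map from the data to the increments of $Z-\beta Z^b$ is triangular, with determinant
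\begin{equation}
\mathcal J(H)=\prod_{i=1}^nk_H^{-1}\Delta^{2\alpha}a_1a_i=\left(\frac{T^2}{n}\right)^{n\alpha}e^{O(n)}.
\label{eq:jac}
\end{equation}
We shall compare $\mathcal L$ with $\mathcal L^\ast=\mathcal J\mathcal L$, which is a density.

Finally, let $\Psi_\alpha(\lambda)=\sum_{k\ge0}\psi_ke^{-\mathrm ik\lambda}$, and define
\begin{equation}
v(H)=\frac{1}{2\pi\Gamma(1+\alpha)^2}\int_{\mathbb R}|\Psi_\alpha(\lambda)|^2\,\frac{4\sin^2(\lambda/2)}{|\lambda|^{1+2H}}\,d\lambda,
\qquad
\rho(H)=v(H_0)\left(\frac nT\right)^{2(H-H_0)}.
\label{eq:v}
\end{equation}
The number $v(H_0)\in(0,\infty)$ is the limiting variance of the standardized noise residuals at $H=H_0$ (Lemma \ref{lem:gauss}). It would equal $1$ if the transform were exact.

\section{The $MLE$ of $\beta$ when $H$ is plugged in}
\label{sec:plug}

\begin{theorem}
\label{th:plug}
Assume (MR) and (Q), and let $H_n$ be any random variables with $H_n\pto H_0$. Then, as $T\to\infty$ and $n/T\to\infty$,
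\[
\hat\beta(H_n)=\beta_0+D\{\rho(H_n)-1\}+o_P\{1+\rho(H_n)\}.
\]
In particular, $\hat\beta(H_n)$ is consistent if and only if
\[
2(H_n-H_0)\log(n/T)\pto-\log v(H_0).
\]
\end{theorem}

\begin{corollary}
\label{cor:true}
Under (MR) and (Q), $\hat\beta(H_0)\pto\beta_0+D\{v(H_0)-1\}$. For the Gr\"unwald--Letnikov rule,
\[
v(H)=\frac1\pi\int_{\mathbb R}\left|\frac{\sin x}{x}\right|^{2H+1}dx,
\]
so the limit exceeds $\beta_0$ for all $H_0<1/2$ and is below $\beta_0$ for all $H_0>1/2$. For the midpoint rule, the values of $H_0$ for which $\hat\beta(H_0)$ is consistent have no accumulation point in $(0,1)$. For both rules, $v(H)\to\infty$ as $H\to0$.
\end{corollary}

The proof also shows how to remove this sensitivity. In the spirit of the corrections of \citet{Ph} and \citet{DFM}, put
\[
\check\beta(H)=\hat\beta(H)+\frac{\sum_{i=1}^nb'(X_{t_{i-1}})(z_i^2-\Delta)}{2\Delta\sum_{i=1}^nQ_i^2}.
\]

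\begin{theorem}
\label{th:corrected}
Assume (MR) and (Q). If $H_n\pto H_0$, however slowly, then $\check\beta(H_n)\pto\beta_0$ as $T\to\infty$ and $n/T\to\infty$.
\end{theorem}

\section{Consistency and inconsistency of the joint $MLE$}
\label{sec:joint}

Let $\Theta=\mathfrak B\times[\eta,1-\eta]$, where $\mathfrak B$ is a compact interval and $\eta>0$. Suppose that $(\beta_0,H_0)$ is interior to $\Theta$. Let $(\hat\beta,\hat H)$ and $(\hat\beta^\ast,\hat H^\ast)$ be measurable maximizers over $\Theta$ of $\mathcal L$ and $\mathcal L^\ast$, respectively. For $r\ge0$, let $\beta_{[r]}$ be the point of $\mathfrak B$ nearest to $\beta_0+D(r-1)$.

\begin{theorem}
\label{th:joint}
Assume (MR) and (Q).
\begin{itemize}
\item[(i)] Let $\log n/\log T\to p\in(1,\infty]$, and put $r=1/(p-1)$. Then
\[
\hat H\pto H_0,\qquad\rho(\hat H)\pto r,\qquad\hat\beta\pto\beta_{[r]}.
\]
Hence $\hat\beta$ is consistent if and only if $p=2$.
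\item[(ii)] Whenever $T\to\infty$ and $n/T\to\infty$, we have $\rho(\hat H^\ast)\pto1$ and $(\hat\beta^\ast,\hat H^\ast)\pto(\beta_0,H_0)$.
\end{itemize}
\end{theorem}

\begin{remark}
The limit of $\hat\beta$ does not depend on the rule, and (i) applies even when $H_0=1/2$. The exponent $p=2$ is singled out by the factor $T^2/n$ in (\ref{eq:jac}). Since $\mathcal J$ is free of $\beta$, maximizing $\mathcal L^\ast$ with $H$ fixed at its true value gives the estimator of Corollary \ref{cor:true}, which is inconsistent when $v(H_0)\ne1$. Maximizing over $H$ as well gives a consistent estimator, because the error in $\hat H^\ast$ offsets the quadrature error.
\end{remark}

For constant drift the estimator of $\beta$ behaves quite differently.

\begin{theorem}
\label{th:const}
Assume (CD) and (Q).
\begin{itemize}
\item[(i)] For some $\delta>0$, $\sup_{|H-H_0|\le\delta}|\hat\beta(H)-\beta_0|=O_P(T^{H_0-1})$.
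\item[(ii)] If $n=\lceil T(\log T)^k\rceil$, where $k>0$ and $H_0+\frac1{2k}<1-\eta$, then $\hat H\pto H_0+\frac1{2k}$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) is what the work of \citet{Ad} suggests. The theorem shows that two statements made under (E1) in Sections 5 and 7 of \citet{MB} do not hold for the computable likelihood. A wrong value of $H$ need not make the drift estimator inconsistent, and $n/T\to\infty$ does not ensure consistency of $\hat H$.
\end{remark}

\section{Asymptotic normality of the $MLE$ of $H$}
\label{sec:normal}

Let $v(H_0)\varrho_k$, $k\in\mathbb Z$, be the first expression in (\ref{eq:v}), at $H=H_0$, with the factor $\cos k\lambda$ inserted in the integrand. The $\varrho_k$ are the limiting autocorrelations of the noise residuals.

\begin{theorem}
\label{th:normal}
Assume (Q), let $\log n/\log T\to p\in(1,\infty)$, and put $r=1/(p-1)$. Suppose either that (CD) holds, or that (MR) holds and $n/T^2\to\infty$. Then there are deterministic numbers
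\[
H^\circ_{T,n}=H_0+\frac{\log\{r/v(H_0)\}+o(1)}{2\log(n/T)}
\]
such that
\[
\sqrt n\,\log(n/T)\,(\hat H-H^\circ_{T,n})\stackrel{d}{\longrightarrow}N\Big(0,\ \frac12\sum_{k\in\mathbb Z}\varrho_k^2\Big).
\]
The same holds for $\hat H^\ast$, with $r=1$.
\end{theorem}

\begin{remark}
The rate is that of quadratic variation estimators with known scale \citep{Co}. Unless $r=v(H_0)$, the bias exceeds the standard deviation by a factor of order $\sqrt n$, so the centre cannot be replaced by $H_0$.
\end{remark}

\section{Bayesian posterior concentration}
\label{sec:bayes}

\begin{theorem}
\label{th:bayes}
Assume (MR) and (Q), and let the prior have a continuous positive density on $\Theta$. In the setting of Theorem \ref{th:joint}(i), for each $\epsilon>0$, the posterior based on $\mathcal L$ satisfies
\[
\pi\left(|H-H_0|<\epsilon,\ |\rho(H)-r|<\epsilon,\ |\beta-\beta_{[r]}|<\epsilon\ \middle|\ X_{t_0},\ldots,X_{t_n}\right)\pto1.
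\]
It is therefore consistent if and only if $p=2$. The posterior based on $\mathcal L^\ast$ satisfies the same statement with $r=1$, whenever $T\to\infty$ and $n/T\to\infty$.
\end{theorem}

\section{Summary, conclusion and future direction}
\label{sec:summary}

Under mean reversion, the limit of the drift estimator is governed by the single number $\rho$. Neither a finer grid nor knowledge of $H_0$ makes it equal to $1$. Consistency can be recovered in two ways: by including the Jacobian and estimating $H$ jointly with $\beta$, or by using $\check\beta$ with any consistent estimator of $H$.

Our convergence statements are in probability or in distribution, and we have not derived limit laws for the drift estimators. An unknown noise scale is not covered. Systems of equations would require, in addition, control of the L\'evy areas of the transformed noise.

\newpage
\setcounter{section}{0}
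\renewcommand{\thesection}{S-\arabic{section}}
\begin{center}{\LARGE\bf Supplementary Material}
\end{center}

Section \ref{s:tech} contains notation and basic estimates. Sections \ref{s:noise} and \ref{s:drift} treat the transformed noise and the transformed drift. The theorems are proved in Sections \ref{s:plug}--\ref{s:bayes}.

\section{Some technical results}
\label{s:tech}

Throughout, $\Delta\le1\le T$, $\|\cdot\|$ is the $L^2(P)$ norm, $J$ is a finite interval of integers, $\hat t=\min(t,1)$, and $(\nabla y)_j=y_{j+1}-y_j$. We allow complex $\alpha\in\UU$ and write
\[
\nu=\Re\alpha,\qquad\mu=\nu+H_0.
\]
Constants do not depend on $n$, $T$ or the indices, and are locally uniform in $\alpha$. Functions of real $\alpha$ are also regarded as functions of $H=\frac12-\alpha$.

Fix $\theta=\frac12\min(H_0,1-H_0)$ and a number $\gamma$ with
\[
\max(H_0,\tfrac12)<\gamma<\min(1,H_0+\tfrac12).
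\]
Then $0<\nu+\gamma<1$ on $\UU_0=\{\alpha\in\UU:\nu<1-\gamma\}$, and $\alpha_0\in\UU_0$. Since $\mu=\frac12$ at $\alpha_0$, we can choose $\delta>0$ so that $\DD=\{|\alpha-\alpha_0|\le2\delta\}\subset\UU_0$ and, on $\DD$,
\begin{equation}
2\mu+\theta>1,\qquad\mu+\nu>0,\qquad\mu<5/8.
\label{eq:disc}
\end{equation}
In particular $0<\mu<\mu+\theta<1$ on $\DD$.

Let $d_i=(\int_{i-1}^is^{2\alpha}ds)^{1/2}$. The function $i^{-2\alpha}d_i^2=\int_0^1(1-s/i)^{2\alpha}ds$ has positive real part on $\UU$. So the $d_i$ are holomorphic, have no zeros, and satisfy the expansions in (Q). Define
\[
c_\alpha=\frac{\{\Gamma(2-2\alpha)\cos\pi\alpha\}^{-1/2}}{\Gamma(1+\alpha)},\qquad
\kappa(i,j)=c_\alpha\psi_{i-j}\frac{a_j}{d_i},\qquad
(Ay)_i=\sum_{j=1}^i\kappa(i,j)y_j.
\]
Put $f_t=b(X_t)$ and $g_t=b'(X_t)$, and define $\bar f,\bar g$ likewise from $\bar X$. Let
\[
\bff_j=f_{t_{j-1}},\qquad\tilde\bff_j=\frac1\Delta\int_{t_{j-1}}^{t_j}f_s\,ds,\qquad
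\xi_j=\frac{W_{t_j}-W_{t_{j-1}}}{\Delta^{H_0}}.
\]
The reflection formula gives $c_\alpha^2=\lambda_H/\{(1+2\alpha)k_H^2\}$. Consequently $Q=\Delta^\alpha A\bff$ and
\begin{equation}
z=e+\beta_0\Delta\tilde Q,\qquad\text{where}\quad
\tilde Q=\Delta^\alpha A\tilde\bff,\quad e=\Delta^{\alpha+H_0}\varepsilon,\quad\varepsilon=A\xi.
\label{eq:z}
\end{equation}
All these quantities are holomorphic in $\alpha$. The next lemma is our source of uniformity in $H$.

\begin{lemma}
\label{lem:cauchy}
Let $F_n$ be random holomorphic functions on an open set, with $E|F_n(\alpha)|=O(\epsilon_n)$ locally uniformly. On every compact subset, the suprema of $|F_n|$ and of the modulus of each derivative are $O_P(\epsilon_n)$.
\end{lemma}
\begin{proof}
Cover the compact set by finitely many discs, apply Cauchy's formula on slightly larger circles, and take expectations.
\end{proof}

When $\epsilon_n=1$, it follows that $F_n(\alpha_n)-F_n(\alpha_0)\pto0$ for any $\alpha_n\pto\alpha_0$. It also follows that pointwise convergence in probability to a continuous limit is uniform on compact real intervals.

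\begin{lemma}
\label{lem:path}
Assume (MR). Then $\|f_t\|\le C$, $\|f_t-f_s\|\le C|t-s|^{H_0}$ and $\|g_t-g_s\|_{L^4}\le C|t-s|^\theta$. For $s\ge0$ and $0\le t<t'$,
\begin{equation}
\|f_{t'}-f_t-g_s(W_{t'}-W_t)\|\le C(t'-t)^{H_0}(|t-s|+t'-t)^\theta.
\label{eq:taylor}
\end{equation}
For $0\le u\le\Delta$, and with $\chi_j=\Delta^{-1}\int_{t_{j-1}}^{t_j}(W_s-W_{t_{j-1}})ds$,
\begin{equation}
\Big\|\Delta\sum_{j\in J}f_{t_{j-1}+u}\Big\|\le C(|J|\Delta)^\gamma,\qquad
\Big\|\sum_{j\in J}\chi_j\Big\|\le C\Delta^{H_0}|J|^\gamma.
\label{eq:cancel}
\end{equation}
\end{lemma}
\begin{proof}
The moments of $X_t$ are bounded. By (\ref{eq:sde}), therefore,
\[
\|X_t-X_s\|_{L^4}\le C\min(1,|t-s|^{H_0}),\qquad
\Big\|\int_s^tf_u\,du\Big\|\le C\min(|t-s|,|t-s|^{H_0}).
\]
The same holds for $\bar X$ and $\bar f$. This gives the first three bounds. Next,
\[
f_{t'}-f_t=\tilde g\Big(W_{t'}-W_t+\beta_0\int_t^{t'}f_u\,du\Big),
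\]
where $\tilde g$ is the average of $b'$ between $X_t$ and $X_{t'}$. Since $\|\tilde g-g_s\|_{L^4}\le C(|t-s|+t'-t)^\theta$, we obtain (\ref{eq:taylor}).

Let $\varphi$ be deterministic, with supremum plus total variation at most $w_k$ on $[k,k+1]$. Integration by parts gives $\|\int_k^{k+1}\varphi\,dW\|\le w_k$. For non-adjacent intervals we use the covariance density $H_0(2H_0-1)|s-t|^{2H_0-2}$. Thus
\begin{equation}
\mathcal V(\varphi):=E\Big(\int\varphi\,dW\Big)^2\le C\sum_{k,l}w_kw_l(1+|k-l|)^{2\gamma-2}.
\label{eq:wiener}
\end{equation}
As $\chi_j=\int_{t_{j-1}}^{t_j}\Delta^{-1}(t_j-s)dW_s$, self-similarity gives the second bound in (\ref{eq:cancel}).

The first bound is immediate if $|J|\Delta\le1$. Otherwise put $s_j=t_{j-1}+u$ and $Y=\Delta\sum_Jf_{s_j}$. The equation gives $E\bar f_0=0$, so $|EY|\le C$ by the exponential approach to $\bar X$. As a functional of the path $W$, the variable $Y$ is Lipschitz, with derivative $h\mapsto\int\varphi\,dh$, where
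\[
\varphi(s)=\Delta\sum_{j\in J}g_{s_j}\exp\Big(\beta_0\int_s^{s_j}g_t\,dt\Big)1_{[0,s_j]}(s).
\]
For every path we may take $w_k=C\exp(-\beta_0\min_j|k-s_j|/K)$. The Gaussian Poincar\'e inequality $\mathrm{Var}\,Y\le E\mathcal V(\varphi)$ \citep[Section 5.5]{Bo} and (\ref{eq:wiener}) give $\mathrm{Var}\,Y\le C(|J|\Delta)^{2\gamma}$.
\end{proof}

For a deterministic sequence $w$, let $\langle w\rangle_J$ be its maximum modulus plus its total variation on $J$. This quantity is submultiplicative, and summation by parts gives
\begin{equation}
\Big\|\sum_Jw_jy_j\Big\|\le\langle w\rangle_J\max_{J'\subset J}\Big\|\sum_{J'}y_j\Big\|.
\label{eq:abel}
\end{equation}
By (Q), $|\psi_k|\le C(k+1)^{\nu-1}$ and $|(\nabla\psi)_k|\le C(k+1)^{\nu-2}$.

\begin{lemma}
\label{lem:kernel}
Let $\sigma>0$ and $0<\nu+\sigma<1$. In (i) and (ii), assume that $\|\sum_Jy_j\|\le|J|^\sigma$ for all $J$.
\begin{itemize}
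\item[(i)] For $0\le N<i$, $\|\sum_{j=1}^{i-N}\kappa(i,j)y_j\|\le C(N+1)^{\nu+\sigma-1}$. In particular $\|(Ay)_i\|\le C$.
\item[(ii)] If $y$ is indexed by $\mathbb Z$, the series $c_\alpha\sum_{k\ge0}\psi_ky_{i-k}$ converges in $L^2$ and lies within $Ci^{\nu+\sigma-1}$ of $(Ay)_i$.
\item[(iii)] Let $1\le l<m\le2l$, $k=m-l$, $\vartheta\ge0$ and $\nu+\sigma+\vartheta<1$. If $\|\sum_Jy_j\|\le|J|^\sigma(k+m-\min J)^\vartheta$ for all $J\subset[1,m]$, then
\[
\Big\|\sum_{i=l+1}^m(Ay)_i\Big\|\le Ck^{\nu+\sigma+\vartheta}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
We apply (\ref{eq:abel}) on blocks indexed by a power of two, $R$.

(i) For $j>i/2$ use the blocks $R\le i-j+1<2R$. On these $\langle\kappa(i,\cdot)\rangle\le CR^{\nu-1}$. Each contributes $CR^{\nu+\sigma-1}$, and only $2R>N+1$ occurs. For $j\le i/2$ use the blocks $R\le j<2R$. On these $\langle\kappa(i,\cdot)\rangle\le CR^\nu/i$, and the total is $Ci^{\nu+\sigma-1}$.

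(ii) The same estimates prove convergence, and bound the part $j\le i/2$ of either sum by $Ci^{\nu+\sigma-1}$. For $j>i/2$ the kernels differ by $c_\alpha\psi_{i-j}(a_j/d_i-1)$. On $R\le i-j+1<2R$ this has $\langle\cdot\rangle\le CR^\nu/i$, and the total is again $Ci^{\nu+\sigma-1}$.

(iii) By telescoping,
\begin{equation}
\sum_{i=l+1}^m\frac{d_i}{d_l}(Ay)_i=c_\alpha\sum_{j=1}^m\frac{a_j}{d_l}(a_{m+1-j}-a_{l+1-j})y_j.
\label{eq:tele}
\end{equation}
There are three ranges of $j$.
\begin{itemize}
\item For $j>\max(l-k,l/2)$, treat the two terms separately, using dyadic blocks in $m+1-j$ and in $l+1-j$. Each block has $R\le2k$ and contributes $CR^{\nu+\sigma}k^\vartheta$.
\item For $l/2<j\le l-k$, the block $R\le l+1-j<2R$ has $R>k/2$ and contributes $CkR^{\nu+\sigma+\vartheta-1}$.
\item For $j\le l/2$, the block $R\le j<2R$ contributes $Ckl^{\vartheta-1}R^{\nu+\sigma}$.
\end{itemize}
Each range totals at most $Ck^{\nu+\sigma+\vartheta}$. If $m$ is replaced by $l+k'$, with $1\le k'\le k$, the hypothesis holds with an extra factor $(2k/k')^\vartheta$. So all partial sums of the left side of (\ref{eq:tele}) obey the same bound. Since $\langle d_l/d_\cdot\rangle_{(l,m]}\le C$, (\ref{eq:abel}) removes the weights.
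\end{proof}

\begin{lemma}
\label{lem:rows}
Let $\alpha\in\UU$. For $1\le N\le\lceil i/2\rceil$,
\begin{equation}
\sum_{j=i-N+1}^i\kappa(i,j)=c_\alpha a_N+O(N^{\nu+1}/i),\qquad\sum_{j\le i/2}|\kappa(i,j)|\le Ci^\nu.
\label{eq:rows}
\end{equation}
Moreover, $(\nabla Ay)_i=(A\nabla y)_i+\sum_{j=0}^i\omega(i,j)y_{j+1}$, where
\[
\sum_{j\ge i/2}|\omega(i,j)|+\Big|\sum_{j<i/2}\omega(i,j)\Big|\le Ci^{\nu-1},\qquad
|\omega(i,j)|\le\frac{C(j+1)^{\nu-1}}{i}\quad(j<i/2).
\]
\end{lemma}
\begin{proof}
For (\ref{eq:rows}), use $\sum_{k<N}\psi_k=a_N$, the bound $|a_j/d_i-1|\le C(i-j+1)/i$ for $j>i/2$, and $|\kappa(i,j)|\le Cj^\nu/i$ for $j\le i/2$.

The identity holds with $\kappa(i,0)=0$ and
\[
\omega(i,j)=\kappa(i+1,j+1)-\kappa(i,j)=c_\alpha\psi_{i-j}\frac{d_i(\nabla a)_j-a_j(\nabla d)_i}{d_id_{i+1}}.
\]
For $j\ge i/2$, the numerator is $\alpha i^\alpha j^\alpha(j^{-1}-i^{-1})+O(i^{2\nu-2})$, so $|\omega(i,j)|\le C(i-j+1)^\nu i^{-2}$. For $j<i/2$ the pointwise bound is direct from (Q). Finally, with $m=\lceil i/2\rceil$,
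\[
\sum_{j=0}^{m-1}\omega(i,j)=\kappa(i+1,m)+\sum_{j=1}^{m-1}\{\kappa(i+1,j)-\kappa(i,j)\}.
\]
The first term is $O(i^{\nu-1})$, and the summands are $O(j^\nu i^{-2})$.
\end{proof}

\section{The transformed noise}
\label{s:noise}

Put
\[
V_n=\frac1n\sum_{i=1}^n\varepsilon_i^2,\qquad v_n=EV_n,\qquad U_n=\frac1n\sum_{i=1}^ng_{t_{i-1}}\varepsilon_i^2,\qquad v_0=v(H_0).
\]

\begin{lemma}
\label{lem:gauss}
\begin{itemize}
\item[(i)] On $\UU_0$, $E|V_n|\le C$ and $V_n\to v_\infty$ in $L^1$. The function $v_\infty$ is holomorphic, is positive for real $\alpha$, and satisfies $v_\infty(\alpha_0)=v_0$.
\item[(ii)] On $\DD$, $\sqrt n\,\|V_n-v_n\|\le C$. At $\alpha_0$, $\sqrt n(V_n-v_n)$ converges in law to $N(0,2v_0^2\sum_k\varrho_k^2)$.
\item[(iii)] Under (MR), $E|U_n|\le C$ on $\DD$, and $U_n(\alpha_0)\to-Gv_0$ in $L^1$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\bar\varepsilon_i=c_\alpha\sum_{k\ge0}\psi_k\xi_{i-k}$, a stationary ergodic sequence. Lemma \ref{lem:kernel} with $\sigma=\gamma$ gives $\|\varepsilon_i\|\le C$ and $\|\varepsilon_i-\bar\varepsilon_i\|\to0$, locally uniformly. Hence $V_n\to v_\infty:=E\bar\varepsilon_0^2$ in $L^1$. Also $v_n\to v_\infty$ locally uniformly, so $v_\infty$ is holomorphic. For real $\alpha$, $v_\infty$ is at least $c_\alpha^2a_1^2$ times the one-step prediction variance of $\xi$, which is positive.

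For $0<|\lambda|\le\pi$ and $N=\lceil1/|\lambda|\rceil$, write
\[
\Psi_\alpha(\lambda)=a_N+\sum_{k<N}\psi_k(e^{-\mathrm ik\lambda}-1)+\sum_{k\ge N}\psi_ke^{-\mathrm ik\lambda}.
\]
Summing the last series by parts shows that it converges locally uniformly and that
\begin{equation}
|\Psi_\alpha(\lambda)|\le C|\lambda|^{-\nu}.
\label{eq:Psi}
\end{equation}
The spectral density of $\xi$ is
\[
\frac{\Gamma(2H_0+1)\sin\pi H_0}{2\pi}\,4\sin^2(\lambda/2)\sum_{m\in\mathbb Z}|\lambda+2\pi m|^{-1-2H_0}.
\]
Unfolding the sum gives $E\bar\varepsilon_0\bar\varepsilon_k=v_0\varrho_k$ at $\alpha_0$.

(ii) On $\DD$, the real and imaginary parts of $\bar\varepsilon$ have spectral densities $O(|\lambda|^{1-2\mu})$. These are square integrable by (\ref{eq:disc}), so the corresponding $n\times n$ covariance matrices have Frobenius norm $O(\sqrt n)$. Lemma \ref{lem:kernel}(ii) with $\sigma=H_0$ gives
\[
\sum_{i\le n}\|\varepsilon_i-\bar\varepsilon_i\|^2\le C\sum_{i\le n}i^{2\mu-2}\le Cn^{1/4},
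\]
which bounds the Frobenius norms for $\varepsilon-\bar\varepsilon$. Centred, jointly Gaussian real vectors satisfy $\mathrm{Var}(Y\cdot Y')\le2\|\mathrm{Cov}\,Y\|_F\|\mathrm{Cov}\,Y'\|_F$. Hence $\sum\bar\varepsilon_i^2$ has variance $O(n)$, and $\sum(\varepsilon_i^2-\bar\varepsilon_i^2)$ has variance $O(n^{3/4})$.

It remains to apply the theorem of \citet{BM}: for a centred stationary Gaussian sequence with square summable covariances $r_k$, the centred sum of $n$ squares, divided by $\sqrt n$, converges in law to $N(0,2\sum r_k^2)$.

(iii) The bound holds because $g$ is bounded. For the limit, replace $\varepsilon$ by $\bar\varepsilon$, and freeze $g$ on consecutive blocks of $k$ indices, at a cost $O((k\Delta)^\theta)$. The block averages of $\bar\varepsilon_i^2$ tend to $v_0$ in $L^1$ as $k\to\infty$. Finally, $n^{-1}\sum g_{t_{i-1}}\to-G$ in $L^1$ by the ergodic theorem and Lemma \ref{lem:path}.
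\end{proof}

\section{The transformed drift}
\label{s:drift}

Assume (MR) throughout this section. Put
\[
S_{l,m}=\sum_{i=l+1}^me_i,\qquad Q_i^\sharp=\tilde Q_i-g_{t_{i-1}}\Delta^\alpha(A\chi)_i.
\]
The sequence $Q^\sharp$ is needed only for Theorem \ref{th:normal}.

\begin{lemma}
\label{lem:control}
On $\DD$,
\[
\|e_i\|+\|Q_i^\sharp-\tilde Q_i\|\le C\Delta^\mu,\qquad\|Q_i\|+\|\tilde Q_i\|+\|Q^\sharp_i\|\le C\hat t_i^{\,\nu}.
\]
Let $1\le l<m\le2l$ and $\tau=t_m-t_l$. Then $\|S_{l,m}\|\le C\tau^\mu$, and for $P=Q$ or $P=Q^\sharp$,
\begin{equation}
\|P_{m+1}-P_{l+1}-g_{t_l}S_{l,m}\|\le C\big(\tau^{\mu+\theta}+\tau\,\hat t_l^{\,\nu-1}\big).
\label{eq:control}
\end{equation}
\end{lemma}
\begin{proof}
The bounds on $e_i$ and $S_{l,m}$ follow from Lemma \ref{lem:kernel}(i) and (iii) with $\sigma=H_0$ and $\vartheta=0$. Part (i) of that lemma and (\ref{eq:cancel}) give $\|\Delta^\alpha(A\chi)_i\|\le C\Delta^\mu$ and
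\begin{equation}
\Big\|\Delta^\alpha\sum_{j\le i-N}\kappa(i,j)\bff_j\Big\|\le C(N\Delta)^{\nu+\gamma-1}\qquad(N\ge1).
\label{eq:far}
\end{equation}
To bound $Q_i$, take $N=\lceil\min(i/2,1/\Delta)\rceil$, so that $N\Delta$ is comparable to $\hat t_i$. For $j>i-N$ write $\bff_j=\bff_i+(\bff_j-\bff_i)$. By (\ref{eq:rows}) and Lemma \ref{lem:path}, these indices contribute at most $C(N\Delta)^\nu+C(N\Delta)^\mu$. The other indices contribute at most $Ct_i^\nu$ if $t_i\le2$, by (\ref{eq:rows}), and at most $C$ if $t_i>2$, by (\ref{eq:far}). The same argument applies to $\tilde Q_i$. The bound for $Q^\sharp_i$ follows since $\Delta^\mu\le\hat t_i^{\,\nu}$.

If $\|y_j\|\le C$ and $\|y_{j+1}-y_1\|\le Ct_j^{H_0}$, then Lemma \ref{lem:rows} gives
\begin{equation}
\Delta^\nu\|(\nabla Ay)_i-(A\nabla y)_i\|\le C\Delta(t_i^{\nu-1}+t_i^{\mu-1})\le C\Delta\,\hat t_i^{\,\nu-1}.
\label{eq:comm}
\end{equation}
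Take $y=\bff$ and sum over $l<i\le m$. Up to an error of norm $C\tau\hat t_l^{\,\nu-1}$, the variable in (\ref{eq:control}) for $P=Q$ is $\Delta^\alpha\sum_{i=l+1}^m(Ay')_i$, where
\[
y'_j=f_{t_j}-f_{t_{j-1}}-g_{t_l}(W_{t_j}-W_{t_{j-1}}).
\]
Sums of the $y'_j$ telescope. So (\ref{eq:taylor}) and Lemma \ref{lem:kernel}(iii), with $\sigma=H_0$ and $\vartheta=\theta$, give the bound $C\tau^{\mu+\theta}$.

For $P=Q^\sharp$, take $y=\tilde\bff-g_{t_l}\chi$, which also satisfies (\ref{eq:comm}). Now
\[
(\nabla y)_j-g_{t_l}(W_{t_j}-W_{t_{j-1}})=\frac1\Delta\int_0^\Delta\big\{f_{t_j+u}-f_{t_{j-1}+u}-g_{t_l}(W_{t_j+u}-W_{t_{j-1}+u})\big\}du.
\]
The same argument therefore proves (\ref{eq:control}) with $\Delta^\alpha Ay$ in place of $P$. This sequence equals $Q^\sharp$ at the index $l+1$. At $m+1$ the two differ by $(g_{t_m}-g_{t_l})\Delta^\alpha(A\chi)_{m+1}$. As $A\chi$ is Gaussian, this has norm at most $C\tau^\theta\Delta^\mu\le C\tau^{\mu+\theta}$.
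\end{proof}

For $P=Q$ or $P=Q^\sharp$, define
\[
\Sigma_{l,m}=\sum_{i=l+1}^m\big(P_ie_i+\tfrac12g_{t_{i-1}}e_i^2\big),\qquad
\Xi_{l,m}=P_{l+1}S_{l,m}+\tfrac12g_{t_l}S_{l,m}^2.
\]

\begin{lemma}
\label{lem:sew}
On $\DD$, for $l,m,\tau$ as in Lemma \ref{lem:control},
\begin{equation}
E|\Sigma_{l,m}-\Xi_{l,m}|\le C\big(\tau^{2\mu+\theta}+\tau^{1+\mu}\hat t_l^{\,\nu-1}\big).
\label{eq:sew}
\end{equation}
Moreover, $E|\Sigma_{0,m}|\le C(1+t_m)$ for all $m$.
\end{lemma}
\begin{proof}
We have $\Sigma_{i,i+1}=\Xi_{i,i+1}$, and for $l<k<m$,
\[
\Xi_{l,k}+\Xi_{k,m}-\Xi_{l,m}=(P_{k+1}-P_{l+1}-g_{t_l}S_{l,k})S_{k,m}+\tfrac12(g_{t_k}-g_{t_l})S_{k,m}^2.
\]
By Lemma \ref{lem:control} and Gaussianity of $S$, the $L^1$ norm of this expression is bounded by the right side of (\ref{eq:sew}). Bisect $(l,m]$ repeatedly, down to single indices. At depth $s$ at most $2^s$ intervals are split, each of time length at most $2^{1-s}\tau$. Both powers of $\tau$ exceed $1$, so summing over $s$ proves (\ref{eq:sew}).

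If $t_l\le1$, it follows that $E|\Sigma_{l,m}|\le Ct_l^{\mu+\nu}$. By (\ref{eq:disc}) these bounds have a bounded sum over $l=1,2,4,\ldots$ with $t_l\le 1$. Also $E|\Sigma_{0,1}|\le C\Delta^{\mu+\nu}$. After time $1$, each block of time length at most $1$ contributes at most $C$.
\end{proof}

We now take $\alpha=\alpha_0$. We use the inversion of the Mandelbrot--Van Ness representation \citep{PT}: the formula
\begin{equation}
B_t-B_s=c_{\alpha_0}\int\{(t-u)_+^{\alpha_0}-(s-u)_+^{\alpha_0}\}\,dW_u
\label{eq:B}
\end{equation}
defines a standard Brownian motion, and for $s<t$ the increment $B_t-B_s$ is $\mathcal F_t$-measurable and independent of $\mathcal F_s$.

\begin{lemma}
\label{lem:local}
There is an adapted, stationary, ergodic, $L^2$-continuous process $q$, with $Eq_0^2=I\in(0,\infty)$, that has the following property. If $\alpha=\alpha_0$, $\Delta\to0$, $t_l\to\infty$ and $t_m-t_l\to h\in(0,1]$, then
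\[
\|Q_{l+1}-q_{t_l}\|+\|\tilde Q_{l+1}-q_{t_l}\|+\|S_{l,m}-(B_{t_m}-B_{t_l})\|\to0.
\]
\end{lemma}
\begin{proof}
Write $\alpha=\alpha_0$, so that $\mu=\frac12$, and set
\[
q_t^R=c_\alpha\Big\{R^\alpha\bar f_t+\alpha\int_0^Ru^{\alpha-1}(\bar f_{t-u}-\bar f_t)\,du\Big\}.
\]
For $R\le R'\le2R$, we have $q_t^{R'}-q_t^R=c_\alpha\alpha\int_R^{R'}u^{\alpha-1}\bar f_{t-u}du$. Since $\|\int_s^t\bar f\|\le C|t-s|^{H_0}$, integration by parts bounds its norm by $CR^{-1/2}$. Hence $q^R$ has an $L^2$ limit $q$, which is adapted, stationary, ergodic and $L^2$-continuous.

The same bound on $\int\bar f$ gives $F(\{0\})=0$. For $\lambda\ne0$, the transfer function taking $\bar f$ to $q^R$ converges to $c_\alpha\Gamma(1+\alpha)(\mathrm i\lambda)^{-\alpha}$. Thus $I=Eq_0^2<\infty$. If $I=0$, then $\bar f=0$ and $W_t=\bar X_t-\bar X_0$ is bounded in $L^2$, which is false.

Fix $R$, and let $i=l+1$ and $N=\lceil R/\Delta\rceil$. By (\ref{eq:far}), up to an error $CR^{\alpha+\gamma-1}$, the variable $Q_i$ equals
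\[
\bff_i\,\Delta^\alpha\sum_{k<N}\kappa(i,i-k)+\Delta^\alpha\sum_{k<N}\kappa(i,i-k)(\bff_{i-k}-\bff_i).
\]
The first coefficient tends to $c_\alpha R^\alpha$ by (\ref{eq:rows}). In the second sum, the terms with $k\Delta<\epsilon$ contribute $O(\sqrt\epsilon)$. For the others, $\Delta^\alpha\kappa(i,i-k)=\Delta\{c_\alpha\alpha(k\Delta)^{\alpha-1}+o(1)\}$ uniformly, and $f$ may be replaced by $\bar f$ because $t_l\to\infty$. We obtain a Riemann sum for the integral in $q^R_{t_l}$. Letting $\epsilon\to0$ and $R\to\infty$ proves the claim for $Q$. The proof for $\tilde Q$ is identical.

Since $\langle d_\cdot/d_l-1\rangle_{(l,m]}\le C/t_l$, we may replace $S_{l,m}$ by $\sum_{l<i\le m}(d_i/d_l)e_i$. By (\ref{eq:tele}), this is the Wiener integral of the step function with values
\[
c_\alpha\Delta^\alpha(a_j/d_l)(a_{m+1-j}-a_{l+1-j}).
\]
From this integrand, and from that of (\ref{eq:B}), delete the times before $t_l-R$. From each of the two terms, also delete the times within $\epsilon$ of its right endpoint. The block estimates in Lemma \ref{lem:kernel}(iii), which apply equally to the integral, bound the resulting errors by $C(R^{-1/2}+\epsilon^{1/2})$.

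After a shift by $t_l$, the difference $\varphi$ of the remaining integrands is supported in a fixed compact set, has bounded total variation, and tends to $0$ in $L^1$. So its Fourier transform $\hat\varphi$ tends to $0$ and is bounded by $C/(1+|\lambda|)$. By dominated convergence, $\mathcal V(\varphi)=C\int|\hat\varphi(\lambda)|^2|\lambda|^{1-2H_0}d\lambda\to0$.
\end{proof}

\begin{lemma}
\label{lem:limits}
Put $I_n=n^{-1}\sum_{i\le n}Q_i^2$, $\tilde I_n=n^{-1}\sum_{i\le n}Q_i\tilde Q_i$, and $N_n=\Sigma_{0,n}/T$ with $P=Q$. These variables are bounded in $L^1$ on $\DD$. At $\alpha_0$ they converge in $L^1$ to $I$, $I$ and $-G/2$, respectively.
\end{lemma}
\begin{proof}
Boundedness follows from Lemmas \ref{lem:control} and \ref{lem:sew}, since $2\nu>-1$. The same lemmas show that times before $\sqrt T$ are negligible. The first two limits then follow from Lemma \ref{lem:local} and the ergodic theorem for $q^2$.

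For the third, fix $h\in(0,1]$, and cut the remaining indices into blocks $(l,m]$ with $m-l=\lfloor h/\Delta\rfloor$. A last incomplete block is negligible. By (\ref{eq:sew}) and Lemma \ref{lem:local}, uniformly over the blocks,
\[
E\big|\Sigma_{l,m}-q_{t_l}(B_{t_m}-B_{t_l})-\tfrac12\bar g_{t_l}(B_{t_m}-B_{t_l})^2\big|\le Ch^{1+\theta}+o(1).
\]
After subtraction of $\frac12\bar g_{t_l}(t_m-t_l)$, the approximating variables are martingale differences with bounded variances. Their sum is therefore $o(T)$ in $L^2$. By the ergodic theorem, $T^{-1}\sum\bar g_{t_l}(t_m-t_l)$ is within $Ch^\theta+o(1)$ of $-G$ in $L^1$. There are $O(T/h)$ blocks, so $\limsup E|N_n+G/2|\le Ch^\theta$. Let $h\to0$.
\end{proof}

\section{Proofs of Theorem \ref{th:plug}, Corollary \ref{cor:true} and Theorem \ref{th:corrected}}
\label{s:plug}

\begin{proof}
By (\ref{eq:z}) and the identity $\Delta^{2(\alpha+H_0)-1}=\rho(H)/v_0$,
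\begin{equation}
I_n\,\hat\beta(H)=\beta_0\tilde I_n+N_n-\frac{\rho(H)}{2v_0}U_n.
\label{eq:key}
\end{equation}
By Lemmas \ref{lem:cauchy}, \ref{lem:gauss}(iii) and \ref{lem:limits},
\[
(I_n,\tilde I_n,N_n,U_n)\pto(I,\ I,\ -G/2,\ -Gv_0),
\]
uniformly on any shrinking sequence of neighbourhoods of $H_0$. This proves the expansion in Theorem \ref{th:plug}, with the same uniformity. Since $D>0$, consistency is equivalent to $\rho(H_n)\pto1$, which is the stated condition.

The limit in Corollary \ref{cor:true} is the case $H_n=H_0$. For the Gr\"unwald--Letnikov rule, the binomial series gives $\Psi_\alpha(\lambda)=\Gamma(1+\alpha)(1-e^{-\mathrm i\lambda})^{-\alpha}$. Substituting in (\ref{eq:v}) yields the stated integral. It decreases strictly in $H$, equals $1$ at $H=\frac12$, and diverges as $H\to0$.

For any rule, write $\Psi_\alpha(\lambda)\Psi_\alpha(-\lambda)$ for $|\Psi_\alpha(\lambda)|^2$ in (\ref{eq:v}). By (\ref{eq:Psi}) and periodicity, this extends $v$ holomorphically to $\UU$. For the midpoint rule, $\Psi_\alpha(\lambda)$ is jointly continuous near $(\alpha,\lambda)=(\frac12,\pi)$. Also $\Psi_{1/2}(\pi)>0$, being an alternating series with strictly decreasing terms. Hence, for small $H$, $v(H)\ge C^{-1}\sum_{m\ge1}m^{-1-2H}$ with $C$ independent of $H$. So $v(H)\to\infty$ as $H\to0$, and the zeros of $v-1$ cannot accumulate in $(0,1)$.

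For Theorem \ref{th:corrected}, observe that
\[
I_n\,\check\beta(H)=\beta_0\tilde I_n+N_n-\frac1{2n}\sum_{i=1}^ng_{t_{i-1}}+\frac1{2T}\sum_{i=1}^ng_{t_{i-1}}(z_i^2-e_i^2).
\]
By (\ref{eq:z}) and Lemma \ref{lem:control}, the last term has $L^1$ norm $O(\Delta^\mu)$ on $\DD$. It is therefore uniformly negligible near $\alpha_0$, by Lemma \ref{lem:cauchy}. At $H=H_n$ the right side converges in probability to $\beta_0I-G/2+G/2$.
\end{proof}

\section{Proofs of Theorems \ref{th:joint} and \ref{th:const}}
\label{s:joint}

Let $\ell=-2\log\mathcal L$ and $\Lambda=\log T$, or else $\ell=-2\log\mathcal L^\ast$ and $\Lambda=L$. Put $x=2(H-H_0)L$, so that $\rho(H)=v_0e^x$. Since $\upsilon_i^2=\lambda_H^{-1}(1+2\alpha)\Delta^{1+2\alpha}d_i^2$, formulas (\ref{eq:lik}) and (\ref{eq:jac}) give
\begin{equation}
\frac{\ell(\beta,H)}{n}=C_{T,n}-2(H-H_0)\Lambda+\phi_n(H)+e^x\,\hat V(\beta,H),
\label{eq:contrast}
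\end{equation}
where
\[
\hat V(\beta,H)=\frac1n\sum_{i=1}^n\big\{\varepsilon_i+\Delta^{1-H_0}\big(A(\beta_0\tilde\bff-\beta\bff)\big)_i\big\}^2.
\]
Here $C_{T,n}$ is free of the parameters and is chosen so that the deterministic function $\phi_n$ vanishes at $H_0$. The first two derivatives of $\phi_n$ are bounded on $[\eta,1-\eta]$, uniformly in $n$. Indeed, apart from constants and a fixed smooth function, $\phi_n$ is a linear combination of the averages over $i\le n$ of $\alpha\log(i/n)$, $\log(d_i/i^\alpha)$ and $\log(a_i/i^\alpha)$.

\begin{lemma}
\label{lem:profile}
Under (MR), $\hat V\pto v_\infty$ uniformly on $\mathfrak B\times[H_0-\delta,1-\eta]$. Under (CD), $\min_{\beta\in\mathfrak B}\hat V\pto v_\infty$ uniformly on $[H_0-\delta,1-\eta]$.
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:cauchy} and \ref{lem:gauss}, $V_n\pto v_\infty$ uniformly on this interval. Under (MR), Lemma \ref{lem:kernel}(i) and (\ref{eq:cancel}) give $\|\Delta^{1-H_0}(A\bff)_i\|\le C\Delta^{\gamma-H_0}$ on $\UU_0$, and likewise for $\tilde\bff$. By Lemma \ref{lem:cauchy}, the averages of the squares of these variables vanish uniformly. The Cauchy--Schwarz inequality completes this case.

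Under (CD), put $u=A\mathbf 1$. Lemma \ref{lem:rows} gives $|u_i|\le Ci^\nu$ and $|(\nabla u)_i|\le Ci^{\nu-1}$. For real $\alpha$,
\[
\sum_{i\le n}d_iu_i=c_\alpha\sum_{j\le n}a_ja_{n+1-j}\ge n^{1+2\alpha}/C,\qquad\sum_{i\le n}d_i^2=\frac{n^{1+2\alpha}}{1+2\alpha}.
\]
Hence $\sum u_i^2\ge n^{1+2\alpha}/C$. Applying (\ref{eq:abel}) and Lemma \ref{lem:kernel}(iii) on dyadic blocks, we get
\begin{equation}
\Big\|\sum_{i\le n}u_i\varepsilon_i\Big\|\le C\sum_{s\ge0:\,2^s\le n}2^{s(2\nu+\sigma)},
\label{eq:ue}
\end{equation}
with $\sigma=\gamma$ on $\UU_0$ and $\sigma=H_0$ on $\DD$. On $\UU_0$ the right side is $o(n^{1+\nu})$. Least squares in $\beta$ gives
\[
0\le V_n-\min_{\beta\in\mathfrak B}\hat V\le C\Big(n^{-1-\alpha}\sum u_i\varepsilon_i\Big)^2,
\]
which vanishes uniformly by Lemma \ref{lem:cauchy}.
\end{proof}

Let $\Pi_n(H)=\min_{\beta\in\mathfrak B}\ell(\beta,H)/n-C_{T,n}$.

\begin{lemma}
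\label{lem:gap}
Assume (MR) or (CD), and let $\Lambda/L\to r\in[0,\infty)$. For $\epsilon>0$ put $\mathcal N_\epsilon=\{H:|H-H_0|<\epsilon,\ |\rho(H)-r|<\epsilon\}$. There are $c>0$ and a nondegenerate compact interval $\mathcal E$ such that, with probability tending to one,
\[
\inf_{H\in[\eta,1-\eta]\setminus\mathcal N_\epsilon}\Pi_n(H)\ge c+\sup_{H:\,x\in\mathcal E}\Pi_n(H).
\]
\end{lemma}
\begin{proof}
By (\ref{eq:contrast}) and Lemma \ref{lem:profile}, $\Pi_n\pto v_0e^x-rx$ uniformly for $x$ in compact sets. For $H>H_0$, with probability tending to one, $\Pi_n\ge e^x/C-Cx$. For $H<H_0$, the inequality $\hat V\ge0$ gives
\[
\Pi_n(H)\ge(2\Lambda-C)(H_0-H)=\{r+o(1)\}|x|.
\]
If $r>0$, these bounds dispose of large $|x|$. The limit $v_0e^x-rx$ has a unique minimum, where $v_0e^x=r$, and we take for $\mathcal E$ a small interval around that point.

If $r=0$, the last bound disposes of $H\le H_0-\epsilon$, because $\Lambda\to\infty$. Where $v_0e^x\ge\epsilon$, a region that eventually contains all $H\ge H_0+\epsilon$, we have $\Pi_n\ge\epsilon-o_P(1)$. Take $\mathcal E=\{x:\epsilon/4\le v_0e^x\le\epsilon/2\}$.
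\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:joint}.}
In (i), $\Lambda/L=\log T/\log(n/T)\to1/(p-1)$. In (ii), $\Lambda/L=1$. Lemma \ref{lem:gap} gives the claims about $\hat H$ and $\hat H^\ast$. The contrast is quadratic in $\beta$, so the joint estimator of $\beta$ is the point of $\mathfrak B$ nearest to $\hat\beta(\hat H)$, respectively $\hat\beta(\hat H^\ast)$. Now apply Theorem \ref{th:plug}.\ \rule{0.5em}{0.5em}\medskip

\noindent\textbf{Proof of Theorem \ref{th:const}.}
(i) With $u=A\mathbf 1$, put
\[
\mathcal Y_n=n^{-2\alpha-H_0}\sum_{i\le n}u_i\varepsilon_i,\qquad\mathcal I_n=n^{-1-2\alpha}\sum_{i\le n}u_i^2.
\]
Both are bounded in $L^1$ on $\DD$, by (\ref{eq:ue}) and because $2\nu+H_0=\mu+\nu>0$. Also $\mathcal I_n\ge1/C$ for real $\alpha$. Since $\hat\beta(H)-\beta_0=T^{H_0-1}\mathcal Y_n/\mathcal I_n$, Lemma \ref{lem:cauchy} gives the claim.

(ii) Let $H_1=H_0+1/(2k)$, and let $\epsilon>0$ be small. Uniformly in $H$,
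\[
\frac{\Pi_n(H)}{\log T}=-2(H-H_0)+o(1)+\{1+o(1)\}(\log T)^{2k(H-H_1)}\min_\beta\hat V.
\]
This is at least $-1/k+2\epsilon-o(1)$ for $H\le H_1-\epsilon$. By Lemma \ref{lem:profile}, it tends in probability to $-1/k+\epsilon$ at $H_1-\epsilon/2$, and to $\infty$ uniformly for $H\ge H_1+\epsilon$. Hence $\hat H\pto H_1$.\ \rule{0.5em}{0.5em}

\section{Proof of Theorem \ref{th:normal}}
\label{s:normal}

\begin{proof}
We treat both likelihoods together, writing $(\hat\beta,\hat H)$ for the maximizer. By Lemma \ref{lem:gap}, $\hat x=2(\hat H-H_0)L\pto\log(r/v_0)$. Let
\[
\mathcal R(\beta,H)=ne^x(\hat V-V_n)=2\sum_{i\le n}(\beta_0\tilde Q_i-\beta Q_i)e_i+\Delta\sum_{i\le n}(\beta_0\tilde Q_i-\beta Q_i)^2.
\]
We first show that
\begin{equation}
\partial_H\mathcal R(\hat\beta,\hat H)=o_P(L\sqrt n).
\label{eq:R}
\end{equation}
Under (MR), use Lemma \ref{lem:control}, and Lemma \ref{lem:sew} for both choices of $P$. They show that the coefficients of $\mathcal R$, as a polynomial in $\beta$, have $L^1$ norm at most $CT(1+\Delta^{2\mu-1})$ on $\DD$. This is $O(T)$ when $x$ ranges over a bounded complex set. Lemma \ref{lem:cauchy}, in the variable $x$, gives $\partial_H\mathcal R(\hat\beta,\hat H)=O_P(TL)$. Since $T=o(\sqrt n)$, (\ref{eq:R}) follows.

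Under (CD),
\[
\mathcal R=-2(\beta-\beta_0)T^{2\alpha+H_0}\mathcal Y_n+(\beta-\beta_0)^2T^{1+2\alpha}\mathcal I_n,
\]
and $\hat\beta-\beta_0=O_P(T^{H_0-1})$ by Theorem \ref{th:const}(i). Hence $\partial_H\mathcal R(\hat\beta,\hat H)=O_P(T^{2(H_0-\hat H)}\log T)$. This is $O_P(L)$ because $\log T=O(L)$, and (\ref{eq:R}) follows again.

Now define the deterministic function
\[
\Phi_n(x)=-\frac\Lambda L+\frac{\phi_n'(H)}{2L}+e^x\Big(v_n+\frac{\partial_Hv_n}{2L}\Big),\qquad H=H_0+\frac{x}{2L}.
\]
It converges to $v_0e^x-r$ in $C^1$ on compact sets. So it eventually has a unique zero $x_n^\circ$ near $\log(r/v_0)$, with $x_n^\circ\to\log(r/v_0)$ and $\Phi_n'(x_n^\circ)\to r$. Put $H^\circ_{T,n}=H_0+x_n^\circ/(2L)$.

With probability tending to one $\hat H$ is interior, so $\partial_H\ell(\hat\beta,\hat H)=0$. Divide this equation by $2nL$. By Lemmas \ref{lem:cauchy} and \ref{lem:gauss}(ii), $\partial_H(V_n-v_n)=O_P(n^{-1/2})$ uniformly near $H_0$. Together with (\ref{eq:R}), this gives
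\[
\Phi_n(\hat x)+e^{\hat x}(V_n-v_n)(\alpha_0)=o_P(n^{-1/2}).
\]
By the mean value theorem,
\[
\sqrt n(\hat x-x_n^\circ)=-\frac{\sqrt n\,(V_n-v_n)(\alpha_0)}{v_0}+o_P(1).
\]
By Lemma \ref{lem:gauss}(ii), this converges in law to $N(0,2\sum_k\varrho_k^2)$. Finally, $\hat x-x_n^\circ=2L(\hat H-H^\circ_{T,n})$.
\end{proof}

\section{Proof of Theorem \ref{th:bayes}}
\label{s:bayes}

\begin{proof}
Take $c$ and $\mathcal E$ from Lemma \ref{lem:gap}. By Lemma \ref{lem:profile}, $\ell/n-C_{T,n}-\Pi_n\pto0$ uniformly on $\{\beta\in\mathfrak B,\ x\in\mathcal E\}$. This set has prior mass at least $1/(CL)$. With probability tending to one, the posterior mass of $\{H\notin\mathcal N_\epsilon\}$ is therefore at most $CLe^{-cn/4}$, which tends to $0$ since $L\le\log n$. It follows that the posterior mass of $\{H\in\mathcal N_{\epsilon_n}\}$ tends to $1$ in probability, for some sequence $\epsilon_n\to0$.

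Given $H$, the posterior density of $\beta$ on $\mathfrak B$ is proportional to the prior density times
\[
\exp\{-\tfrac12TI_n(\beta-\hat\beta(H))^2\}.
\]
By (\ref{eq:key}) and the convergence stated after it, $I_n\pto I$ and $\hat\beta(H)\pto\beta_0+D(r-1)$, uniformly on $\mathcal N_{\epsilon_n}$. The prior density is bounded above and below, and $T\to\infty$. So these conditional laws concentrate at $\beta_{[r]}$, uniformly in $H\in\mathcal N_{\epsilon_n}$.
\end{proof}

\end{document}
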